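# Learning Maximum-Weight Schedules with One Control Mini-Slot: Regret per Node Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study link scheduling with unknown link rates under primary interference. The A$^k$-UCB scheme of Park, Kang, and Joo uses $4k+2$ control mini-slots per slot and competes with a $\frac{k-1}{k+1}$ fraction of the optimum, with regret constants exponential in the network size. We give a distributed scheme that uses one mini-slot and competes with the optimum itself. On every network with $n$ nodes and degree at most $d$, its regret is $\tilde O(n\sqrt d\,T^{3/4})$ for all $T$, with no hidden dependence on $n$. The regret is also $O(\log T)$ with polynomial constants, and the $\alpha$-regret is bounded in $T$ for every $\alpha<1$. On bipartite networks of bounded degree, a variant attains $\tilde O(n\sqrt T)$, which is optimal up to logarithmic factors. The scheme is rate-stable on the whole capacity region.

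## I. Introduction

A scheduler for a multi-hop wireless network must choose a set of non-interfering links in every slot. Choosing a matching of maximum queue-weighted rate is throughput optimal [1], but it needs network-wide coordination. The augmentation algorithm of [2] obtains a fixed fraction of the capacity region at constant overhead, and adaptive CSMA obtains the whole region [3]. These works take the link rates as known.

With unknown rates, the problem is a combinatorial semi-bandit [4]. A centralized learner with $n$ nodes and $m$ links achieves regret $O(nm\log T/\Delta_{\min})$ and $O(\sqrt{nmT\log T})$ [5]. Decentralized learners are known for assigning users to channels [6], [7]. For multi-hop networks, greedy matching with UCB indices achieves half of the capacity region [8].

The closest work is that of Park, Kang, and Joo [9]. For $\alpha=\frac{k-1}{k+1}$, they give an $O(\log T)$ bound on the $\alpha$-regret of A$^k$-UCB, and rate stability strictly inside an $\alpha$ fraction of the capacity region. Their overhead diverges as $\alpha\to1$. Their regret constants contain the number of matchings and the inverse of a probability that is exponentially small in $n$. The analyzed scheme also uses the largest queue length in the network, and the analysis of a fully distributed version is left open.

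One could instead combine learning with a distributed $(1-\epsilon)$-approximation of the maximum weight matching. With short messages on general graphs, the best bound known to us is $\epsilon^{-c}\,\mathrm{polylog}\,n$ rounds [10], where $c>63$ according to [11, Table 1]. This leads to regret of order $nT^{1-1/c}\,\mathrm{polylog}\,n$. Smaller exponents are known without weights ($\epsilon^{-4}$ [11]), on bipartite graphs ($\epsilon^{-2}$ [12]), and with unbounded messages ($\epsilon^{-3}$ [13]). The recent advances [14], [15] concern streaming, where one processor holds the global state.

Our contributions are as follows.

- We give a matching procedure for general weighted graphs, the *blossom auction*, with additive error $\epsilon n$ after $\tilde O(d\epsilon^{-4})$ rounds of short messages. An additive guarantee is weaker than a multiplicative one, but it is what regret requires.
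- With one mini-slot per slot, we bound the regret against the true optimum by $\tilde O(n\sqrt d\,T^{3/4})$ and by $O(nm\log T/\Delta_{\min}+m^5)$. The logarithmic term has the same order as in [5].
- For bipartite networks we obtain the optimal dependence on $n$ and $T$, up to logarithmic factors.
- We prove rate stability on the entire capacity region without global queue information.

The auction builds on Edmonds' duals [16] with relaxed slackness [17], and on the weight modifications of [18], [10]. Size-limited alternating trees that take over parts of one another come from [19], [20], and ascending prices from [21], [22]. The new ingredient is an exchange rule that keeps every tree small without restricting which bids may be placed. We combine it with a random price threshold and a doubling size limit.

Section II gives the model and Section III the scheme. Section IV evaluates its performance, Section V implements it on the control channel, and Section VI concludes. The longer proofs are in the appendices.

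## II. System Model

We use the model of [9]. The network $\mathcal G=(\mathcal V,\mathcal L)$ has $n$ nodes, none isolated, and $m$ directed links numbered $1,\dots,m$. Connectivity is reciprocal, and each node has at most $d$ neighbors, where $d\ge2$. Thus $n\le m\le nd$.

The schedule $S_t$ in slot $t$ is a matching. Link $i$ has rates $X_i(t)\in[0,1]$, i.i.d. over time with unknown mean $\mu_i$, and its transmitter observes $X_i(t)$ when $i\in S_t$. Arrivals $a_i(t)$ are Bernoulli with unknown mean $\lambda_i$. Queues start empty and evolve as
$$q_i(t+1)=[q_i(t)-X_i(t)\mathbb I\{i\in S_t\}]^++a_i(t).$$
The network is *rate-stable* if $q_i(t)/t\to0$ almost surely for all $i$. The capacity region $\Lambda$ consists of the vectors $\boldsymbol\lambda$ such that $\lambda_i\le\mu_i\Pr\{i\in S\}$ for all $i$, for some random matching $S$.

Time is divided into frames. Within a frame, link $i$ has weight $w_i=c_i\mu_i$, where $c_i\in[0,1]$ is known to its transmitter. In [9], $c_i=q_i/\max_jq_j$. Let $r(S)=\sum_{i\in S}w_i$ and $r^*=\max_Sr(S)$. We may assume $r^*>0$, and let $\Delta_{\min}$ be the least positive value of $r^*-r(S)$. Over the first $T$ slots of a frame,
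$$Reg^\alpha(T)=\alpha Tr^*-\mathbb E\sum_{t\le T}r(S_t),\qquad Reg(T)=Reg^1(T).$$

Each slot has **one** control mini-slot. In it, a node either listens or sends a request to one neighbor, and a listener addressed by exactly one request replies. A message holds $O(1)$ words, each an identifier or a number of $O(\log(dt))$ bits.

As in [9], nodes have a common clock and know $m$. We make two further assumptions: nodes know $d$, and they share a random string that is independent of the network, such as a preinstalled seed.

The notation $\tilde O$ hides absolute constants and powers of the logarithms of $d$ and of the time or accuracy parameter. It hides no dependence on $n$ or $m$.

## III. Blossom Auction with UCB Index (BA-UCB)

An *oracle with error $\rho$ and delay $\ell$* takes link weights in $[0,1]$, each known to its transmitter. It uses the control channel for $\ell$ slots and returns a matching whose expected weight is within $\rho$ of the maximum. Our oracles treat two opposite links as one edge, represented by the heavier link. From here on, $k$ is an accuracy parameter and does not affect the number of mini-slots.

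### A. Overall procedure

*Random access.* Each node listens with probability $1/2$. Otherwise it picks one of $d$ ports uniformly and sends a request if that port has a neighbor. The successful links form a matching, and each link succeeds with probability at least $\frac1{4d}(1-\frac1{2d})^{d-1}\ge\frac1{8d}$.

*Batched UCB.* Suppose link $i$ was played $N_i$ times before slot $t$, and let $\hat w_i$ be $c_i$ times its average observed rate. Its index is $\hat w_i+\sqrt{2\ln t/N_i}$, rounded up to a multiple of $1/t$ and capped at $1$. The index is $1$ if $N_i=0$. Time is cut into batches of $\ell$ slots. The oracle is called on the indices at the start of each batch, and its output is scheduled throughout the next batch.

**Algorithm 1 (BA-UCB in one frame).**

1. *Local period, $t\le m^4$.* Use phases of lengths $\tau=1,2,4,\dots$, truncating the last one.
   - In the first $\lceil\tau^{3/4}\rceil$ slots of a phase, schedule by random access and estimate the weights.
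   - In the remaining slots, schedule the output of the previous phase. Meanwhile, run the blossom auction on the new estimates, with the largest power of two $k\ge4$ that fits. If none fits, output the empty matching.
2. *Exact period, $t>m^4$.* Start batched UCB afresh with the exact oracle of Section V.

If the network is known to be bipartite, one may use the *bipartite variant*. Each phase of its local period starts batched UCB afresh, with the oracle of Appendix B and $k=\max\{4,\lceil\sqrt{\tau/d^3}\rceil\}$. The two sides need not be known.

### B. The blossom auction

Multiply the edge weights by $k$ and round down, obtaining integers $w(e)\in[0,k]$.

A single node is a trivial *blossom*. An odd number, at least three, of disjoint blossoms joined in a cycle by *cycle edges* form a larger blossom. We keep a nested family of blossoms, whose maximal members are called *blocks*, and a matching $M$.

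Inside each blossom, $M$ uses cycle edges to cover all nodes but one, the *base*. The base of a block can be moved to any of its nodes by rematching cycle edges [16]. Hence any matching between blocks extends to such an $M$, and we describe changes at the level of blocks. A node or block is *free* if it is unmatched.

We keep integers $y_v\ge0$, even integers $z_C\ge0$ for nontrivial blossoms $C$, and working weights $w'\le w$. The *slack* of an edge is
$$\sigma(uv)=y_u+y_v+\sum_{C\ni u,v}z_C-w'(uv).$$
An edge is *eligible* if $\sigma\le1$, and two blocks are *adjacent* if an eligible edge joins them. A *token* is a free node with $y_v>0$.

Initially $M=\emptyset$, $y\equiv k$, $w'=w$, and all blocks are trivial. Let $\kappa=\log_2k$. There are $\kappa$ epochs, with size limits $s=2,4,\dots,k$, and each has $R=20k\kappa$ *passes*. Between passes we maintain:

> **(I)** All slacks are nonnegative. Matched edges and cycle edges are eligible. Every block has fewer than $s$ nodes, and every nontrivial block $C$ has $z_C\ge2$.

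**Trees.** A pass maintains disjoint alternating trees of blocks, joined by eligible edges. The root is free and *outer*. Children of outer blocks are *inner*. The only child of an inner block is its mate, which is outer. The *size* of a tree is its number of nodes.

At the start of a pass, each block with a token is the root of its own tree. All other blocks are unlabeled and have price $p=0$. A *removed* block is ignored for the rest of the pass, although it keeps its edges of $M$.

**Moves.** The move of an unfinished root $B$ is the first of the following that applies.

- **M1.** If $B$ has a node with $y_v=0$, make it the base and remove the tree.
- **M2.** If $B$ is adjacent to another outer block of its tree, contract the resulting odd cycle into a blossom with $z=0$. This blossom is the new root.
- **M3.** If $B$ is adjacent to an outer block of another tree, augment $M$ between the two roots and remove both trees. If instead $B$ is adjacent to an unlabeled free block, match the two, and remove that block and the tree.
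- **M4.** This move requires the tree to have size less than $s$. If no remaining neighbor of $B$ has price below $k$, declare $B$ *finished*. Otherwise $B$ *bids* for a cheapest neighbor $Y$, whose mate is $Z$. The price $p(Y)$ rises by one, $B$ is matched to $Y$, $Y$ is labeled inner, and $Z$ becomes an unfinished outer root.

**Exchange rule.** After a bid, the trees are rebuilt as follows. Let $\mathcal T_Z$ be the subtree rooted at $Z$, or just $Z$ if it was unlabeled.

- If $\mathcal T_Z$ has size less than $s$, cut $Y$ from its parent, if it has one, and make $Y$ a child of $Z$. Hang what remains of the tree of $B$ below $Y$.
- Otherwise $Y$ lies in another tree, and it stays there. Detach $\mathcal T_Z$ as a tree of its own, and hang the tree of $B$ below $Y$ in its place.

**Steps.** A root is *ready* if it has a move. In one step, all ready roots choose their moves from the current state. Each tree then flips a fair coin to become a *sender* or a *receiver*. Unlabeled free blocks and matched pairs of unlabeled blocks are always receivers.

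A sender's move is *delivered* if it concerns only its own tree, in which case it is executed, or if its target lies in a receiver. Receivers act as follows.

- A receiver that gets M3 moves executes one of them and nothing else.
- An unlabeled pair that gets bids executes one of them.
- A tree that gets only bids executes one bid for each targeted block, deepest block first.

Each target therefore still has its original mate when its turn comes. A sender's tree is changed only as a result of its own move.

A pass has two stages of $dk^2$ steps each. Move M4 is disabled in the second stage.

**Dual update.** Call an outer block *settled* if it is matched or finished. Its *level* is the price of its mate, or $k+1$ if it is finished. At the end of the pass, an unfinished root is *dirty* if it is adjacent to a settled block.

Draw $\theta$ uniformly from $\{2,\dots,k+1\}$ using the shared string, and define:

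- $\mathcal O$: the settled blocks of level at least $\theta$;
- $\mathcal I$: the inner blocks of price at least $\theta$;
- $W$: the nodes in removed blocks, in dirty roots, or in inner blocks of price $\theta-1$.

Decrease $w'$ by one on eligible edges between $\mathcal O$ and $W$. Decrease $y$ by one on $\mathcal O$ and increase it by one on $\mathcal I$. For nontrivial blocks, increase $z$ by two on $\mathcal O$ and decrease it by two on $\mathcal I$. Finally, repeatedly dissolve nontrivial blocks with $z=0$ into their constituents.

After the last pass, the auction outputs $M$.

## IV. Performance Evaluation

### A. Regret performance in a single frame

The analysis rests on three lemmas, the first of which is the main one.

**Lemma 1.** *On every network, the blossom auction is an oracle with error $O(n\log^2k/k)$ and delay $O(d^2k^4\log^3k)$.*

**Lemma 2.** *On bipartite networks, for every integer $k\ge4$ there is an oracle with error $\tilde O(n/k)$ and delay $\tilde O(d^2k)$.*

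The errors are bounded in Appendices A and B, and the delays in Section V. The next lemma, proved in Appendix C, adapts the analysis of [5], [25] to delayed decisions.

**Lemma 3.** *With an oracle of error $\rho$ and delay $\ell$, batched UCB satisfies*
$$Reg(T)=O\big(\sqrt{nmT\ln T}+m\ell\big)+\rho T .$$
*If the oracle is exact, it also satisfies $Reg(T)\le144\,nm\ln T/\Delta_{\min}+O(m\ell)$.*

Our main result follows, with proof in Appendix D.

**Proposition 1.** *For every network, all rate distributions, and all $T\ge2$, BA-UCB satisfies:*

*(a) $Reg(T)=\tilde O(n\sqrt d\,T^{3/4})$.*

*(b) $Reg(T)\le144\,nm\ln T/\Delta_{\min}+O(m^5)$.*

*(c) For every $\alpha<1$, $\ \sup_TReg^\alpha(T)\le\tilde O(nd^2g^{-3})$, where the accuracy parameter is $g=(1-\alpha)r^*/n$.*

*(d) On bipartite networks, the bipartite variant satisfies (b) and $Reg(T)=\tilde O(nd^{3/2}\sqrt T)$.*

*Remarks:* Since $Reg^\alpha\le Reg$, part (b) gives logarithmic $\alpha$-regret for all $\alpha\le1$ at once. For $\alpha=\frac{k-1}{k+1}$ and $r^*=\Omega(n)$, part (c) gives $\tilde O(nd^2k^3)$. The corresponding bound in [9, Proposition 1] is exponential in $n$ and grows with $T$.

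The exact period is a slow emulation of a centralized learner and is needed only for (b). The per-node bounds in (a) and (d) hold even when $T$ is far below the network diameter.

No policy, even a centralized one, has worst-case regret $o(n\sqrt T)$. To see this, take $n/3$ disjoint two-edge paths, each carrying an independent copy of the random two-armed instance of [26]. Observations on other paths say nothing about a given path, so each contributes $\Omega(\sqrt T)$. Thus (d) is tight up to logarithmic factors for fixed $d$. We do not know whether the exponent $3/4$ in (a) can be lowered to $1/2$.

### B. Scheduling efficiency

Let frame $f=1,2,\dots$ have length $T_f=f^4$ and start at slot $t_f=\Theta(f^5)$. Restart BA-UCB in each frame with $c_i=q_i(t_f)/t_f$. This lies in $[0,1]$ and needs no information about other queues.

**Proposition 2.** *For every $\boldsymbol\lambda\in\Lambda$, including boundary points, the network is rate-stable. Moreover, for all $t\ge2$,*
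$$\frac1n\sum_i\mathbb E[q_i(t)^2]=\tilde O(d\,t^{9/5}).$$

*Proof.* Let $\xi_i(t)=a_i(t)-X_i(t)\mathbb I\{i\in S_t\}$. A queue changes by at most one per slot, so for $t$ in frame $f$,
$$q_i(t+1)^2-q_i(t)^2\le2q_i(t)\xi_i(t)+2\le2q_i(t_f)\xi_i(t)+2T_f.$$
Since $\boldsymbol\lambda\in\Lambda$, the weights of this frame satisfy $\sum_iq_i(t_f)\lambda_i\le t_fr^*$. Sum over the frame and over links, conditionally on the past. By Proposition 1(a), the expected increase of $\sum_iq_i^2$ is at most
$$2t_f\,Reg(T_f)+2mT_f^2=\tilde O(ndf^8).$$
Hence $\sum_i\mathbb E[q_i(t_f)^2]=\tilde O(ndf^9)$. A queue changes by at most $f^4$ inside frame $f$, which gives the stated bound.

It follows that $\mathbb E[(q_i(t_f)/t_f)^2]=\tilde O(nd/f)$. This is summable along $f=j^2$, so $q_i(t_{j^2})/t_{j^2}\to0$ almost surely. Since $t_{(j+1)^2}/t_{j^2}\to1$ and queues grow by at most one per slot, $q_i(t)/t\to0$ almost surely. ∎

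## V. Distributed Implementation

**Rounds.** In a *round*, every node exchanges one message with each neighbor. At the start of a call to an approximate oracle, nodes draw random-access choices for $h=\lceil8d\ln k\rceil$ mini-slots. They then repeat these choices periodically.

An edge is served in a period with probability at least $1-1/k$, and both of its ends learn whether it is. The oracle runs on the subgraph of served edges, where a round takes $h$ slots. This restriction lowers the expected optimum by at most $n/(2k)$.

**Auction steps.** A *group* is a tree, an unlabeled pair, or an unlabeled free block. Groups are disjoint and have fewer than $3k$ nodes, by Lemma 4 below. Each is connected by its tree, matching, and cycle edges. Its description, including nested cycles and prices, takes $O(k)$ words.

All groups can therefore elect leaders, collect $O(k)$ words there, and distribute $O(k)$ words, simultaneously in $O(k)$ rounds. They do so by pipelining on spanning trees.

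In a step, neighbors exchange their group and block identifiers, labels, prices, $y$-values, and coins. Each node reports to its leader only the best move available through its own edges. It also forwards at most one incoming move, preferring M3.

To apply the exchange rule, a receiver needs only the size of each sender's tree, and its answer takes $O(1)$ words. The new groups then collect their descriptions again. Thus a step takes $O(k)$ rounds, as does a dual update. There are $2dk^2R\kappa$ steps, so the auction takes $O(dk^4\log^2k)$ rounds. Multiplying by $h$ gives the delay in Lemma 1.

The oracle of Appendix B takes $\tilde O(dk)$ rounds, which gives the delay in Lemma 2.

**Exact oracle.** Links use the mini-slot in cyclic order of their numbers, so a round takes $m$ slots. Pipelined broadcast delivers all indices of a component to all of its nodes in $O(m)$ rounds. Each node then computes a maximum weight matching with a common tie-breaking rule. The error is zero and the delay is $O(m^2)$.

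## VI. Conclusion

One control mini-slot per slot suffices for logarithmic regret against the best schedule, for sublinear regret per node uniformly in the network size, and for rate stability on the whole capacity region. Two questions remain open: whether $\tilde O(n\sqrt T)$ is attainable on non-bipartite networks of bounded degree, and whether the shared random string can be dropped.

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[2] L. Bui, S. Sanghavi, and R. Srikant, "Distributed link scheduling with constant overhead," *IEEE/ACM Trans. Netw.*, 2009.

[3] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[4] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," *ICML*, 2013.

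[5] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[6] N. Nayyar, D. Kalathil, and R. Jain, "On regret-optimal learning in decentralized multi-player multi-armed bandits," arXiv:1505.00553.

[7] E. Boursier, E. Kaufmann, A. Mehrabian, and V. Perchet, "A practical algorithm for multiplayer bandits when arm means vary among players," arXiv:1902.01239.

[8] T. Stahlbuhk, B. Shrader, and E. Modiano, "Learning algorithms for scheduling in wireless networks with unknown channel statistics," *Ad Hoc Networks*, 2019.

[9] D. Park, S. Kang, and C. Joo, "A learning-based distributed algorithm for scheduling in multi-hop wireless networks," *J. Commun. Netw.*, vol. 24, pp. 99–110, 2022; arXiv:2312.04754.

[10] S.-E. Huang and H.-H. Su, "$(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings," arXiv:2212.14425.

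[11] T. Izumi, N. Kitamura, and Y. Yamaguchi, "Forgetting alternation and blossoms," arXiv:2511.08210.

[12] M. Ahmadi, F. Kuhn, and R. Oshman, "Distributed approximate maximum matching in the CONGEST model," *DISC*, 2018.

[13] D. G. Harris, "Distributed local approximation algorithms for maximum matching in graphs and hypergraphs," arXiv:1807.07645.

[14] T. Terao, "Improved pass complexity for semi-streaming matching in general graphs via budgeted price approach," arXiv:2610.22718.

[15] J. Chen, "Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: A unified framework," arXiv:2611.02105.

[16] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards*, 1965.

[17] R. Duan and S. Pettie, "Linear-time approximation for maximum weight matching," *J. ACM*, 2014.

[18] Y.-J. Chang and H.-H. Su, "Narrowing the LOCAL–CONGEST gaps in sparse networks via expander decompositions," *PODC*, 2022.

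[19] M. Fischer, S. Mitrović, and J. Uitto, "Deterministic $(1+\varepsilon)$-approximate maximum matching with poly$(1/\varepsilon)$ passes in the semi-streaming model and beyond," *STOC*, 2022.

[20] S. Mitrović, A. Mukherjee, P. Sankowski, and W.-H. Sheu, "Faster semi-streaming matchings via alternating trees," arXiv:2412.19057.

[21] D. P. Bertsekas, "The auction algorithm: A distributed relaxation method for the assignment problem," *Ann. Oper. Res.*, 1988.

[22] S. Assadi, S. C. Liu, and R. E. Tarjan, "An auction algorithm for bipartite matching in streaming and massively parallel computation models," *SOSA*, 2021.

[23] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, 2004.

[24] M. Fischer, "Improved deterministic distributed matching via rounding," arXiv:1703.00900.

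[25] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," *NeurIPS*, 2017.

[26] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

## Appendix A: Proof of Lemma 1

Condition (I) holds initially. Lemmas 4–6 concern one pass with size limit $s$, started from any state that satisfies (I).

**Lemma 4.** *After every step:*

1. *Every tree has size less than $3s$.*
2. *A settled block has fewer than $s$ nodes, all with $y_v\ge1$.*
3. *No two settled blocks are adjacent.*
4. *Every inner or unlabeled neighbor of a settled block of level $l$ has price at least $l-1$.*

*Proof.* Contraction creates only outer blocks, and outer blocks never become inner. So inner and unlabeled blocks date from the start of the pass and have fewer than $s$ nodes.

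In the first case of the exchange rule, the new tree consists of three parts, each of size less than $s$. In the second case, $\mathcal T_Z$ was part of an existing tree. That tree loses at least $s$ nodes and gains fewer than $s$. No other move increases a size, which proves 1.

A block becomes settled only by executing M4. At that time its tree has size less than $s$ and M1 does not apply, which proves 2.

For 3, take two settled blocks and consider the last step in which either became settled. Both were outer at the start of that step. Had they been adjacent, M2 or M3 would have taken priority over M4.

For 4, a bidder chooses a cheapest neighbor and raises its price by one, while all remaining neighbors of a finishing root have price $k$. Afterwards prices only rise. The price of the mate cannot rise without displacing the block, which is then no longer settled. ∎

**Lemma 5.** *At the end of the pass, the expected number of unfinished roots is at most $13n/s$. The expected number of nodes in dirty roots is at most $24n/k$.*

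*Proof.* We count delivered moves. Moves delivered in the same step use distinct edges.

- There are at most $n$ moves M1, at most $n$ moves M2, and at most $n$ finishing moves.
- A receiver that executes M3 gets at most $d$ moves per node in that step and is then removed. This accounts for at most $dn$ moves.
- An unlabeled pair that gets bids gets at most $d$ per node and is then labeled. This accounts for at most $dn$ moves.
- Every other delivered move is a bid for an inner block $Y$ whose price rises in that step. There are at most $d|Y|$ such bids per rise, hence at most $dnk$ in all.

The total is at most $3dnk$. The move of a ready root is delivered with probability at least $1/4$. So the expected numbers of ready roots, summed over all steps, total at most $12dnk$.

In the first stage, an unfinished root that is not ready has a tree of size at least $s$. There are at most $n/s$ such trees. The number of unfinished roots never increases, so averaging over the $dk^2$ steps bounds its final expectation by $12n/k+n/s\le13n/s$.

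In the second stage, at most $(d+2)n\le2dn$ moves are delivered, and no block becomes settled. Suppose an unfinished root is not ready at some step of this stage. It then has no outer neighbor. From that step on, its tree can change only by removal, so it never acquires a settled neighbor.

Hence the tree of a dirty root had a ready root in all $dk^2$ steps of the second stage. The expected number of dirty roots is thus at most $8dn/(dk^2)=8n/k^2$. Each has fewer than $3k$ nodes. ∎

Define the dual objective
$$D=\sum_vy_v+\sum_Cz_C\frac{|C|-1}2 .$$

**Lemma 6.** *The pass preserves (I). Let $a$ and $a'$ be the numbers of tokens before and after it, and let $U$ be the final number of unfinished roots. Then $a'\le a$, $D$ decreases by at least $a'-U$, and*
$$\mathbb E|W|\le25n/k+4s\,\mathbb E[a-a'].$$

*Proof.* The moves use only eligible edges and change neither slacks nor $D$. Consider the dual update.

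By Lemma 4(3), an outer neighbor of a block of $\mathcal O$ is a dirty root. By Lemma 4(4), any other remaining neighbor has price at least $\theta-1\ge1$, so it is inner. Thus every eligible edge leaving a block of $\mathcal O$ ends in $\mathcal I$ or $W$, and its slack is unchanged.

Slacks inside a block are also unchanged. Ineligible edges have slack at least two and lose at most two. No other slack decreases.

The matching pairs $\mathcal I$ bijectively with the matched blocks of $\mathcal O$, so matched edges keep their slacks. We have $y\ge0$ by Lemma 4(2). We have $z\ge0$ because inner blocks date from the start of the pass.

A nontrivial block that remains after the dissolving has $z\ge2$. It was either a blossom before the pass or a member of $\mathcal O$, so it has fewer than $s$ nodes. This proves (I).

Let $b\le a$ be the number of surviving trees. Every free node outside their roots has $y_v=0$ and is not affected by the update. Hence $a'\le b$.

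Each block of $\mathcal O$ changes $D$ by $-1$, and each block of $\mathcal I$ changes it by $+1$. By the bijection, $D$ falls by the number of surviving finished roots, which is $b-U\ge a'-U$.

Removals take at most $4s$ nodes per lost tree, hence at most $4s(a-a')$ nodes. Since $\theta$ is independent of the prices, inner blocks of price $\theta-1$ contain at most $n/k$ nodes in expectation. Lemma 5 bounds the rest of $W$. ∎

We now combine the passes. Let $\mathrm{OPT}$ be the maximum of $w$ over matchings, and let $P$ be the sum of $|W|$ over the whole run.

By (I), a matched node has $y_v\le k+1$. The $y$-value of a free node is never raised, so $y\le k+1$ always holds.

Every edge whose weight is lowered in a pass meets $W$, so any matching loses at most $|W|$ in that pass. Since slacks are nonnegative, every matching has $w'$-weight at most $D$. Hence $D\ge\mathrm{OPT}-P$.

Summing $\sigma\le1$ over $M$ gives $D-\sum_{v\text{ free}}y_v\le w'(M)+n/2$. Therefore, between passes, when there are $a$ tokens,
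$$\mathrm{OPT}-P\ \le\ D\ \le\ w(M)+(k+1)a+\frac n2 .\tag{1}$$

Let $A_s$ be the expected number of tokens after the epoch with limit $s$, and set $A_1=n$. Put $\beta=\max_{s=1,2,4,\dots,k}sA_s/n\ge1$. By Lemma 6,
$$\mathbb EP\le\sum_{s=2,4,\dots,k}\Big(\frac{25Rn}k+4sA_{s/2}\Big)\le\kappa n\Big(\frac{25R}k+8\beta\Big).\tag{2}$$

By Lemmas 5 and 6, the expected decrease of $D$ in the epoch with limit $s$ is at least $R(A_s-13n/s)$. Applying (1) at both ends of the epoch, with $w(M)\le\mathrm{OPT}$, gives
$$R\Big(A_s-\frac{13n}s\Big)\le(k+1)A_{s/2}+\frac n2+\mathbb EP .$$
Multiply by $s/(Rn)$, and use (2), $s\le k$, and $R=20k\kappa$:
$$\frac{sA_s}n\le13+25\kappa+\beta\,\frac{2(k+1)+k/2+8k\kappa}{20k\kappa}\le13+25\kappa+\frac\beta2 .$$

Hence $\beta\le26+50\kappa$. It follows that $(k+1)A_k=O(\kappa n)$ and $\mathbb EP=O(\kappa^2n)$. By (1), the output satisfies $\mathbb E\,w(M)\ge\mathrm{OPT}-O(\kappa^2n)$.

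Divide by $k$, and add the $O(n/k)$ losses from rounding the weights and from unserved edges. This gives the error in Lemma 1. ∎

## Appendix B: Proof of Lemma 2

We solve the fractional problem by the extragradient method [23], and round it along trails in the manner of [24], [12]. Round the weights down to multiples of $1/k$, losing $O(n/k)$, and let $\mathrm{OPT}$ be the resulting optimum. Write $x(v)=\sum_{e\ni v}x_e$, and call $\sum_v(x(v)-1)^+$ the *overload* of $x$.

**Fractional solution.** On the box of points $u=(x,y)$ with all coordinates in $[0,1]$, let
$$\Phi(x,y)=w\cdot x+\sum_vy_v(1-x(v)),\qquad \Gamma=(-\nabla_x\Phi,\nabla_y\Phi).$$
The map $\Gamma$ is $\sqrt{2d}$-Lipschitz. Let $\Pi$ be the projection onto the box and $\gamma=1/(2d)$. One iteration computes
$$u'=\Pi(u-\gamma\Gamma(u)),\qquad u^+=\Pi(u-\gamma\Gamma(u'))$$
in $O(1)$ rounds.

The one-step inequality of [23] applies because $\gamma\sqrt{2d}\le1/2$. With $u'=(x',y')$, it states that for every $u^\circ=(x^\circ,y^\circ)$ in the box,
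$$2\gamma\big(\Phi(x^\circ,y')-\Phi(x',y^\circ)\big)\le\|u-u^\circ\|^2-\|u^+-u^\circ\|^2 .$$

Run $dk$ iterations from $u=0$, rounding $u^+$ down to multiples of $(dk)^{-2}$ each time. These roundings add at most $2n/k$ to the telescoping sum.

Let $\bar x$ be the average of the points $x'$. Take $x^\circ$ to be an optimal matching and $y^\circ$ the indicator of $\{v:\bar x(v)>1\}$. Then $\Phi(x^\circ,y')\ge\mathrm{OPT}$ and $\|u^\circ\|^2\le3n/2$, so
$$w\cdot\bar x-\sum_v(\bar x(v)-1)^+\ge\mathrm{OPT}-2n/k .$$

Divide each $\bar x_{uv}$ by $\max\{1,\bar x(u),\bar x(v)\}$, which costs at most the overload. Then round down to multiples of $2^{-b}$, where $b=\lceil\log_2(dk)\rceil$. The result $x$ has no overload and has weight at least $\mathrm{OPT}-3n/k$.

**Rounding.** For $j=b,\dots,1$, call $e$ *odd* if $2^jx_e$ is odd. Each node pairs its odd edges, leaving at most one unpaired. It breaks each pair independently with probability $1/k$.

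The intact pairs link the odd edges into edge-disjoint trails. On a trail with at most $2\lceil k\ln k\rceil+1$ edges, add $\pm2^{-j}$ alternately, with a fair random initial sign. This is consistent because closed trails in a bipartite graph have even length. On longer trails, subtract $2^{-j}$ from every edge. Each level takes $O(k\log k)$ rounds.

No coordinate increases in expectation, so $\mathbb E\sum_ex_e\le n/2$ throughout. The expected number of odd edges at level $j$ is therefore at most $2^jn/2$, and so is the expected number of pairs. An odd edge lies on a long trail with probability at most $2/k$. Hence the expected weight falls by at most $n/k$ per level.

An intact pair does not increase the load of its node, and a broken pair increases it by at most $2^{1-j}$. An unpaired edge at $v$ changes the load by at most a fair sign times $2^{-j}$. In that case $x(v)$ is an odd multiple of $2^{-j}$, so $(\cdot-1)^+$ is linear within distance $2^{-j}$ of $x(v)$. The fair sign therefore adds no expected overload. Hence the expected overload rises by at most $n/k$ per level.

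At the end $x$ is integral. Each node discards all but one of its edges, which costs at most the overload. The total error is $O(bn/k)$, and the number of rounds is $O(dk+bk\log k)$. ∎

## Appendix C: Proof of Lemma 3

The first batch costs at most $n\ell$. For a later slot $t$, let $t'$ be the start of the previous batch.

Call link $i$ *bad* at $t'$ if $N_i>0$ and $|\hat w_i-w_i|>\sqrt{2\ln t'/N_i}$. By Hoeffding's inequality and a union bound over $N_i$, this has probability at most $2t'^{-3}$. If $i$ is not bad, its index is at least $w_i$, and for $N_i>0$ it is at most $w_i+3\sqrt{2\ln t'/N_i}$.

Suppose slot $t$ is the $j_i(t)$-th play of link $i\in S_t$. If $j_i(t)\ge4\ell$, then at time $t'$ we had $N_i\ge j_i(t)-2\ell\ge j_i(t)/2$.

Let $e_t$ be twice the number of bad links plus the number of $i\in S_t$ with $j_i(t)<4\ell$. Then $\sum_t\mathbb Ee_t=O(m\ell)$. Let $\rho_t$ be the realized error of the oracle. Comparing the index sums of $S_t$ and of an optimal matching gives
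$$r^*-r(S_t)\le\rho_t+e_t+\sum_{i\in S_t}6\sqrt{\frac{\ln T}{j_i(t)}}.\tag{3}$$
There are at most $nT/2$ plays in all. Summing (3) and applying the Cauchy–Schwarz inequality proves the first bound.

Now let the oracle be exact. If $S_t$ is suboptimal, then $r^*-r(S_t)\le2(r^*-r(S_t))-\Delta_{\min}$. Using (3) and $|S_t|\le n/2$, as in [25],
$$r^*-r(S_t)\le2e_t+\sum_{i\in S_t}\Big(12\sqrt{\frac{\ln T}{j_i(t)}}-\frac{2\Delta_{\min}}n\Big)^+ .$$
The terms of link $i$ vanish once $j_i(t)\ge J=36n^2\ln T/\Delta_{\min}^2$. They therefore total at most $24\sqrt{J\ln T}=144\,n\ln T/\Delta_{\min}$. Summing over links proves the second bound. ∎

## Appendix D: Proof of Proposition 1

The regret of every slot is nonnegative, so a truncated phase costs no more than a complete one.

**(a)** In a phase of length $\tau$, each link is played with probability at least $1/(8d)$ in each random-access slot. These events are independent across slots and independent of the rates.

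By the Chernoff and Hoeffding bounds, a given estimate is within
$$\eta=O\big(\sqrt{d\ln(d\tau)}\,\tau^{-3/8}\big)$$
of $w_i$, except with probability $1/(d\tau)$. Hence the expected largest estimation error over all matchings is at most $n\eta/2+n/\tau$.

By Lemma 1, the chosen $k$ satisfies $1/k=\tilde O(\sqrt d\,\tau^{-1/4})$. The output $S$ of the phase therefore satisfies
$$r^*-\mathbb E\,r(S)=\tilde O(n\sqrt d\,\tau^{-1/4}).$$
If no $k\ge4$ fits, then $\tau=O(d^2)$ and this bound is trivial.

The next phase, including its random-access slots, thus costs $\tilde O(n\sqrt d\,\tau^{3/4})$. Summing over phases bounds the regret of the local period by $\tilde O(n\sqrt d\,T^{3/4})$.

If $T>m^4$, Lemma 3 with $\ell=O(m^2)$ bounds the regret of the exact period by
$$O\big(n\sqrt{dT\ln T}+m^3\big).\tag{4}$$
Since $m^3\le T^{3/4}$ in this case, (a) follows.

**(b)** The local period costs at most $nm^4\le m^5$. Apply the second bound of Lemma 3 to the exact period. The same argument covers the bipartite variant.

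**(c)** By (a),
$$Reg^\alpha(T)=Reg(T)-gnT\le n\big(\tilde O(\sqrt d\,T^{3/4})-gT\big).$$
The right side is negative beyond some $T=\tilde O(d^2g^{-4})$. Before that point it is at most $\tilde O(nd^2g^{-3})$.

**(d)** A phase with $\tau<16d^3$ costs at most $n\tau\le4nd^{3/2}\sqrt\tau$. By Lemmas 2 and 3, a longer phase costs
$$\tilde O\big(n\sqrt{d\tau}+nd^3k+n\tau/k\big)=\tilde O(nd^{3/2}\sqrt\tau).$$
Sum over phases. If $T>m^4$, add (4), in which $m^3\le m\sqrt T\le nd\sqrt T$. ∎
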